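# Exact Stability Conditions for Distributed Interval Observers under Random Link Failures of Unknown Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khajenejad, Brown and Martínez characterized the stability of an intersection-based distributed interval observer for discrete-time linear time-invariant (LTI) systems on a fixed graph. This paper extends their theorem to graphs in which a prescribed set of links may fail. Failures may be correlated, nonstationary and arbitrarily frequent, provided that, given the past, all links work with a probability bounded away from zero. We prove that the observer is input-to-state stable in some moment under every such failure process if and only if it is stable without failures and admits no *trap*, an explicit finite-dimensional certificate. A second exact condition governs mean-square stability. For rational data, both conditions are decidable in polynomial time, whereas almost sure stability under one given failure law is undecidable. We also determine the worst-case decay rate. Finally, for collectively detectable plants we construct coordinates, possibly redundant, and gains that stabilize the observer on uniformly jointly strongly connected networks with one communication round per step.

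## I. Introduction

Sensor networks that monitor vehicles, power systems or industrial processes often have to certify that a state lies within given limits. When only bounds on the disturbances are known, *interval observers* supply such certificates cheaply. They also suit distributed use, because intersecting two valid intervals gives a valid interval, whatever information the two have in common.

The distributed interval observer (DIO) of Khajenejad, Brown and Martínez [1] is built on this fact. Their main result [1, Theorem 1] states that, on a fixed graph, the error dynamics is stable if and only if some selection of neighbors, one per agent and coordinate, gives a Schur matrix. The proof uses the theory of matrix families with independent rows [2]. They also design gains under an assumption called collective positive detectability over neighborhoods (CPDN). Later work adds attacks [3], nonlinear dynamics and a mixed-integer synthesis [4]. These results concern fixed graphs, and [1] lists time-varying networks and communication failures as future work. For distributed set-membership estimators, sufficient conditions for boundedness appear in [5], [6].

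Time-varying networks are better understood for point estimation. The observer in [7] uses age-of-information counters, and the one in [8] converges almost surely on random networks for small discretization steps. These results concern other algorithms, and do not decide whether a given DIO tolerates packet loss. The question is not vacuous: Example 1 satisfies CPDN and uses the gains of [1], yet diverges when more than half of the exchanges are lost.

*Contributions.* We consider failure processes in which, given the past, all links work with a probability bounded below.

- Theorem 1 gives necessary and sufficient conditions for stability under all such processes, and the exact worst-case rate. When no link can fail, it reduces to the criterion of [1, Theorem 1]. Theorem 2 is a deterministic counterpart for networks with recurring failure-free periods.
- Theorem 3 checks the conditions in polynomial time for rational data. Theorem 4 shows that no algorithm can decide almost sure stability for one given failure law.
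- Theorem 5 replaces CPDN by collective detectability on uniformly jointly strongly connected networks, at the price of a centrally computed change of coordinates.

The main step, Lemma 5, combines a stationary measure in the manner of Furstenberg and Kifer [9] with convex duality. The passage from negative Lyapunov exponents to small moments is familiar from jump linear systems [10].

## II. Preliminaries

*Notation.* Inequalities, minima, maxima and absolute values are taken entrywise. We write $P^+=\max(P,0)$ and $P^-=P^+-P$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced norm, and $\rho$ is the spectral radius. The vector of ones is $\mathbf 1$, the indicator vector of an index set $S$ is $\mathbf 1_S$, and $\operatorname{supp}z=\{s:z_s\ne0\}$. We set $\log0=-\infty$.

*Graph-theoretic Notions.* All graphs are directed, have nodes $\{1,\dots,N\}$, and contain every self-loop. The set $\mathcal N_i^d(\mathcal G)$ consists of the nodes whose messages reach $i$ in at most $d$ hops.

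*Multi-dimensional Intervals.* For a matrix $P$, define
$$P[\underline x,\overline x]=[P^+\underline x-P^-\overline x,\;P^+\overline x-P^-\underline x].$$
This interval contains $Px$ for every $x\in[\underline x,\overline x]$. Intervals are added endpoint by endpoint.

We will use the following theorem of the alternative.

**Proposition 1** [11]. *Let $h_s$ be finitely many real concave functions on a convex set. Either all $h_s$ are positive at some point, or there is a nonzero $\ell\ge0$ with $\sum_s\ell_sh_s\le0$ on the whole set.*

## III. Problem Formulation

***System Assumptions.*** As in [1], $N$ agents observe the plant
$$x_{k+1}=Ax_k+Bw_k,\qquad y^i_k=C^ix_k+D^iv^i_k, \tag{1}$$
where $x_k\in\mathbb R^n$. Intervals $\mathcal I_x\ni x_0$, $\mathcal I_w\ni w_k$ and $\mathcal I^i_v\ni v^i_k$ are known. Let $\delta$ be the largest width of a component of the noise intervals.

***Network Assumptions.*** Two graphs $\mathcal G_0\subseteq\mathcal G_1$ are given, and the graph at step $k$ satisfies $\mathcal G_0\subseteq\mathcal G(k)\subseteq\mathcal G_1$. The $m\geq0$ links of $\mathcal G_1$ outside $\mathcal G_0$ are called *unreliable*. The graph $\mathcal G_0$ may consist of self-loops only.

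**Definition 1 (Admissible Networks).** For $p\in(0,1)$, a random graph sequence is *$p$-admissible* if
$$\mathbb P\big(\mathcal G(k)=\mathcal G_1\mid\mathcal G(0),\dots,\mathcal G(k-1)\big)\ge p\quad\text{for all }k.$$
It is *admissible* if this holds for some $p$. In the *Bernoulli network* with parameter $\pi\in(0,1)$, each unreliable link works with probability $\pi$, independently across links and steps.

Bernoulli networks are admissible. So are Markov failure models with positive transition probabilities, and adaptive jamming that fails at each step with a fixed probability.

Agent $i$ maintains an interval $\mathcal X^i_k=[\underline x^i_k,\overline x^i_k]$. Its error is $e^i_k=\max(x_k-\underline x^i_k,\ \overline x^i_k-x_k)$. The vector $e_k\in\mathbb R^q$, with $q=nN$, stacks these errors.

**Definition 2 (Stability).** Let $\theta>0$. The observer is *input-to-state stable in the $\theta$-th moment* ($\theta$-ISS) with rate $\kappa\in(0,1)$ if there is $c$ such that
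$$\big(\mathbb E\|e_k\|^\theta\big)^{1/\theta}\le c\,\big(\kappa^k\|e_0\|+\delta\big)$$
for all $k$, all initial and noise intervals, and all trajectories of (1).

On a deterministic network this is exponential ISS. If $\delta=0$, it implies almost sure exponential convergence, by Markov's inequality and the Borel–Cantelli lemma. Unlike [1], we measure the input by $\delta$, since the errors are driven by the noise bounds even when the realized noise vanishes.

**Problem 1.** Given the gains, decide whether the DIO is stable on every admissible network. Given the plant, find coordinates and gains for which it is.

## IV. Distributed Interval Observer under Link Failures

This section recalls the observer, characterizes its stability, shows how to verify the conditions, and gives a stabilizing design.

### A. Distributed Observer and its Correctness

Fix gains $L^i,\Gamma^i$ and a number $d\geq1$ of communication rounds per step. Let
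$$\tilde A^i=(I-\Gamma^iC^i)A-L^iC^i,\qquad\tilde B^i=(I-\Gamma^iC^i)B,\qquad M^i=|\tilde A^i|.$$
The DIO of [1] is based on the identity
$$x_{k+1}=\tilde A^ix_k+\tilde B^iw_k+L^i(y^i_k-D^iv^i_k)+\Gamma^i(y^i_{k+1}-D^iv^i_{k+1}). \tag{2}$$
It starts from $\mathcal X^i_0=\mathcal I_x$ and repeats two steps.

***i) Propagation and Measurement Update:***
$$\mathcal X^{i,0}_{k+1}=\tilde A^i\mathcal X^i_k+\tilde B^i\mathcal I_w+(-L^iD^i)\mathcal I^i_v+(-\Gamma^iD^i)\mathcal I^i_v+L^iy^i_k+\Gamma^iy^i_{k+1}.$$

***ii) Network Update:***
$$\mathcal X^i_{k+1}=\bigcap_{j\in\mathcal N^d_i(\mathcal G(k))}\mathcal X^{j,0}_{k+1}.$$

For $z=(z^1,\dots,z^N)\in\mathbb R^q_{\ge0}$, define
$$F_{\mathcal G}(z)^i=\min_{j\in\mathcal N_i^d(\mathcal G)}M^jz^j,\qquad F_0=F_{\mathcal G_0},\quad F_1=F_{\mathcal G_1}.$$
These maps are continuous, monotone, positively homogeneous and concave, hence superadditive. Moreover, $F_1\le F_{\mathcal G(k)}\le F_0$. The *nominal run* is the one with $\delta=0$ and $\mathcal I_x=[x_0-\mathbf 1,x_0+\mathbf 1]$.

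**Lemma 1 (Correctness and Error Dynamics; cf. [1]).** *For every graph sequence, $x_k\in\mathcal X^i_k$ and*
$$e_{k+1}\le F_{\mathcal G(k)}(e_k)+c_0\delta\mathbf 1, \tag{3}$$
*where $c_0$ depends only on the plant and the gains. In the nominal run, $e_0=\mathbf 1$ and (3) is an equality.*

*Proof.* Correctness follows from (2) by induction. Let $\underline e,\overline e$ be the lower and upper errors of agent $j$. Step i) turns them into $\tilde A^{j+}\underline e+\tilde A^{j-}\overline e$ and $\tilde A^{j-}\underline e+\tilde A^{j+}\overline e$, plus terms between $0$ and $c_0\delta\mathbf 1$. Both are at most $M^je^j_k+c_0\delta\mathbf 1$, with equality if $\underline e=\overline e$ and $\delta=0$. Step ii) takes minima over the neighbors. ∎

### B. Collective Input-to-State Stability

***Switched System Perspective.*** For a finite word $\omega$ of graphs, let $F_\omega$ be the composition of the corresponding maps in chronological order, and let $g(\omega)=\|F_\omega(\mathbf 1)\|$. Monotonicity and homogeneity give
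$$g(\omega\omega')\le g(\omega)g(\omega'),\qquad g(\omega)\le K^{|\omega|},\qquad K=\max(1,\max_j\|M^j\|).$$
In particular, each $F=F_{\mathcal G}$ has a growth rate
$$r(F)=\lim_k\|F^k(\mathbf 1)\|^{1/k}=\inf_k\|F^k(\mathbf 1)\|^{1/k}.$$
The inequality $r(F_1)<1$ expresses exponential stability on the fixed graph $\mathcal G_1$. It is therefore equivalent to the Schur selection condition of [1, Theorem 1]. The next fact is standard in nonlinear Perron–Frobenius theory [12].

**Lemma 2.** *For $\lambda>0$, we have $r(F)\ge\lambda$ if and only if $F(z)\ge\lambda z$ for some nonzero $z\ge0$.*

*Proof.* Rescale so that $\lambda=1$. If $F(z)\ge z$ and $\|z\|=1$, then $F^k(\mathbf 1)\ge z$ for all $k$. Conversely, if $r(F)\ge1$, the sums $z_T=\sum_{k<T}F^k(\mathbf 1)$ satisfy $\|z_T\|\to\infty$. Superadditivity gives $F(z_T)\ge z_T-\mathbf 1$. Take for $z$ a limit point of $z_T/\|z_T\|$. ∎

Let $b_0,b_1,\dots$ be independent bits with $\mathbb P(b_k=1)=p$, and define
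$$g_T=g(\mathcal G_{b_0}\cdots\mathcal G_{b_{T-1}}),\qquad\Lambda(p)=\inf_{T\ge1}\tfrac1T\,\mathbb E\log g_T.$$

**Lemma 3 (Contraction over Blocks).**

*(a) Let $\omega_0,\omega_1,\dots$ be random words of length $T$, where the $t$-th graph of $\omega_l$ is contained in $\mathcal G(lT+t-1)$. Suppose that $\kappa\in(0,1)$ and $\mathbb E[g(\omega_l)^\theta\mid\omega_0,\dots,\omega_{l-1}]\le\kappa^{\theta T}$ for all $l$. Then the DIO is $\theta$-ISS with rate $\kappa$.*

*(b) On a $p$-admissible network, the DIO is $\theta$-ISS if $\mathbb Eg_T^\theta<1$ for some $T$. When $\delta=0$, we have $\limsup_k\|e_k\|^{1/k}\le\exp\Lambda(p)$ almost surely.*

*(c) If $\Lambda(p)<0$, there is $T$ with $\mathbb Eg_T^\theta<1$ for all small $\theta>0$.*

*Proof.* (a) Follow the orbit of $\mathbf 1$ under $\omega_l$, and fix a minimizing neighbor for every step and coordinate. This gives nonnegative matrices $E_1,\dots,E_T$ of norm at most $K$ that dominate the corresponding maps on $\mathbb R^q_{\ge0}$. Their product sends $\mathbf 1$ to $F_{\omega_l}(\mathbf 1)$, so it has norm $g(\omega_l)$. By (3),
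$$\|e_{(l+1)T}\|\le g(\omega_l)\|e_{lT}\|+TK^Tc_0\delta. \tag{4}$$
Unroll (4). A product of $j$ consecutive factors $g(\omega_l)$ has $\theta$-th moment at most $\kappa^{\theta Tj}$. Sum the terms, using subadditivity of $t\mapsto t^\theta$ if $\theta\le1$ and Minkowski's inequality otherwise. This gives the bound at multiples of $T$, and (3) extends it to the other times.

(b) Let $p_k\ge p$ be the conditional probability in Definition 1. Let $\eta_k$ be independent uniform variables on $[0,1]$, independent of the network. Set $b_k=1$ exactly when $\mathcal G(k)=\mathcal G_1$ and $\eta_k\le p/p_k$. Given the earlier graphs and uniforms, $b_k=1$ has probability $p$. Hence the $b_k$ are independent, and $\mathcal G_{b_k}\subseteq\mathcal G(k)$. Part (a) gives the first claim. For the second, apply the law of large numbers to (4) and take the infimum over $T$.

(c) Choose $T$ with $\mathbb E\log g_T<0$. The variable $g_T$ takes finitely many values. If one of them is zero, then $\mathbb Eg_T^\theta\to\mathbb P(g_T>0)<1$ as $\theta\downarrow0$. Otherwise, $\mathbb Eg_T^\theta$ has value one and negative derivative at $\theta=0$. ∎

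***Traps.*** Growth during an outage is harmless if communication later erases it. To detect whether it does, we track supports. For $a\in\{0,1\}$ and $S\subseteq\{1,\dots,q\}$, let $\phi_a(S)=\operatorname{supp}F_a(\mathbf 1_S)$. These set maps are monotone and satisfy
$$\phi_1(S)\subseteq\phi_0(S),\qquad\operatorname{supp}F_a(z)=\phi_a(\operatorname{supp}z).$$

Let $\operatorname{core}U$ be the largest $V\subseteq U$ with $V\subseteq\phi_1(V)$. It is reached in $q$ steps by the decreasing iteration
$$V_0=U,\qquad V_{t+1}=U\cap\phi_1(V_t). \tag{5}$$
For $V=\operatorname{core}U$, the sets $\phi_0^t(V)$ increase with $t$, so all of them lie in $\phi_0^q(V)$.

**Definition 3 (Trap).** A nonempty set $U$ is *regenerative* if $U\subseteq\phi_0^q(\operatorname{core}U)$. A *trap* is a vector $z\ge0$ with regenerative support such that $F_0(z)_s>z_s$ for all $s\in\operatorname{supp}z$. Further, let
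$$\lambda_*=\sup\{\lambda\ge0:\ F_0(z)\ge\lambda z\text{ for some }z\ge0\text{ with regenerative support}\},$$
with $\sup\emptyset=0$.

A trap exists exactly when $\lambda_*>1$. If $F_1(z)\ge\lambda z$ with $\lambda>0$ and $z\ne0$, then $\operatorname{supp}z$ is its own core and is regenerative. Lemma 2 therefore gives
$$r(F_1)\le\lambda_*\le r(F_0). \tag{6}$$

**Lemma 4 (Lower Bound).** *Let $0<\lambda<\lambda_*$. There is $c\in(0,1]$ such that, for every graph sequence, the nominal run satisfies*
$$\|e_k\|\ge c^{2\nu_k+1}\lambda^k,\qquad\nu_k=\#\{t<k:\mathcal G(t)\ne\mathcal G_0\}.$$

*Proof.* Choose $z$ with regenerative support $U$ and $F_0(z)\ge\lambda z$. The set $V=\operatorname{core}U$ is nonempty, because $\phi_0(\emptyset)=\emptyset$. There is $c'>0$ with $F_0^q(\mathbf 1_V)\ge c'z$, so $F_0^t(\mathbf 1_V)\ge c'\lambda^{t-q}z$ for $t\ge q$. The vectors $z$, $F_1(\mathbf 1_V)$ and $F_0^t(\mathbf 1_V)$ for $t<q$ are all positive on $V$. Hence, for some $c\in(0,1]$,
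$$F_1(\mathbf 1_V)\ge c\lambda\mathbf 1_V,\qquad F_0^t(\mathbf 1_V)\ge c\lambda^t\mathbf 1_V\quad\text{for all }t\ge0.$$
The first $k$ steps consist of at most $\nu_k+1$ runs of $F_0$ and of $\nu_k$ other steps, whose maps dominate $F_1$. Apply these inequalities in succession, starting from $e_0\geq\mathbf 1_V$. ∎

The next lemma shows that traps are the only way in which failures can destabilize the observer. It holds for arbitrary nonnegative matrices $M^i$.

**Lemma 5.** *If $\Lambda(p)\ge0$ for some $p\in(0,1)$, then $r(F_1)\ge1$ or a trap exists.*

*Proof. Step 1: a stationary direction.* Every word in $\mathcal G_0,\mathcal G_1$ has positive probability, so $g$ is positive on all these words. On the compact set $\Sigma=\{z\ge0:\|z\|=1\}$, define
$$h(z)=(1-p)\log\|F_0(z)\|+p\log\|F_1(z)\|,$$
and let $f_a(z)=F_a(z)/\|F_a(z)\|$ wherever $F_a(z)\ne0$. Put $Z_0=\mathbf 1$ and $Z_{k+1}=f_{b_k}(Z_k)$. Let $\mu_T$ be the average of the laws of $Z_0,\dots,Z_{T-1}$. Then
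$$\int h\,d\mu_T=\tfrac1T\mathbb E\log g_T\ge0.$$

Let $\mu$ be a weak limit point of $\mu_T$. Since $h$ is upper semicontinuous and bounded above, $\int h\,d\mu\ge0$. Each function $\log\|F_a\|$ is bounded above, so both are $\mu$-integrable. Thus $f_0$ and $f_1$ are defined and continuous on an open set of full $\mu$-measure. The continuous mapping theorem now gives
$$\mu=(1-p)(f_0)_*\mu+p\,(f_1)_*\mu, \tag{7}$$
because $\mu_T$ satisfies (7) up to a signed measure of total variation at most $2/T$.

*Step 2: a regenerative set.* By (7), the law of $\operatorname{supp}z$ under $\mu$ is stationary for the finite Markov chain $S\mapsto\phi_b(S)$. It is therefore carried by closed communicating classes, and conditioning $\mu$ on one such class preserves (7). At least one of these conditional measures has $\int h\ge0$. Replace $\mu$ by that measure. Call its class $\mathcal S$, and let $U$ be the union of the members of $\mathcal S$.

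The map $\phi_1$ sends the finite family $\mathcal S$ into itself, so it has a cycle. The union $V$ of the sets on this cycle satisfies $V\subseteq\phi_1(V)$, whence $V\subseteq\operatorname{core}U$. Every member of $\mathcal S$ can be reached from the cycle, so it lies in $\phi_0^t(V)\subseteq\phi_0^q(\operatorname{core}U)$ for some $t$. Thus $U$ is regenerative.

*Step 3: a nonincreasing functional.* Suppose that no trap exists. Then no $z\ge0$ supported in $U$ has $F_0(z)_s>z_s$ for all $s\in U$, since $z+\epsilon\mathbf 1_U$ would be a trap for small $\epsilon>0$. Proposition 1 gives a nonzero $\ell\ge0$, supported in $U$, with
$$\ell^\top F_1(z)\le\ell^\top F_0(z)\le\ell^\top z\quad\text{for all }z\ge0\text{ supported in }U. \tag{8}$$
If some $S\in\mathcal S$ were disjoint from $\operatorname{supp}\ell$, then by (8) so would be $\phi_0(S)$ and $\phi_1(S)$, and hence every member of $\mathcal S$. This contradicts $\emptyset\ne\operatorname{supp}\ell\subseteq U$. Therefore $\ell^\top z>0$ for $\mu$-almost every $z$.

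*Step 4: the functional is conserved.* Let $Z\sim\mu$, let $b$ be an independent bit with mean $p$, and put $Z'=f_b(Z)$, so that $Z'\sim\mu$. With $\psi(z)=\log\ell^\top z$, define
$$Y=\psi(Z')-\psi(Z),\qquad\Delta=\log\frac{\ell^\top F_b(Z)}{\ell^\top Z}=Y+\log\|F_b(Z)\|.$$
By (8), $\Delta\le0$, so $Y^+$ is integrable. The truncations $\psi_t=\max(\psi,-t)$ are bounded, so $Y_t=\psi_t(Z')-\psi_t(Z)$ has mean zero. Since $Y_t^\pm\uparrow Y^\pm$, monotone convergence gives $\mathbb EY^-=\mathbb EY^+<\infty$. It follows that $\mathbb E\Delta=\int h\,d\mu\ge0$, and thus $\Delta=0$ almost surely.

In particular, $\ell^\top F_1(z)=\ell^\top z>0$ on a set of full $\mu$-measure. By (7), $\mu\ge p^k(f_1^k)_*\mu$ for all $k$, so the whole $f_1$-orbit of almost every $z$ stays in this set. For such a $z$, homogeneity gives
$$\ell^\top F_1^k(\mathbf 1)\ge\ell^\top F_1^k(z)=\ell^\top z>0\quad\text{for all }k.$$
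Hence $r(F_1)\ge1$. ∎

The main result follows from these lemmas.

**Theorem 1 (Necessary and Sufficient Conditions under Link Failures).** *Fix the plant, the gains, $d$, and the graphs $\mathcal G_0\subseteq\mathcal G_1$.*

*(a) The following are equivalent:*

1. *$r(F_1)<1$ and there is no trap.*
2. *For every $p\in(0,1)$ there is $\theta>0$ such that the DIO is $\theta$-ISS on every $p$-admissible network.*
3. *On every Bernoulli network, the nominal error tends to zero in probability.*

*(b) Fix any $\theta>0$, for instance $\theta=2$. The DIO is $\theta$-ISS on every admissible network if and only if $r(F_1)<1$ and $r(F_0)\le1$.*

*(c) When $\delta=0$, we have $\limsup_k\|e_k\|^{1/k}\le\lambda_*$ almost surely on every admissible network. No smaller constant has this property, even for Bernoulli networks.*

*Proof.* (a) Under 1, Lemma 5 gives $\Lambda(p)<0$ for all $p$, and Lemma 3 gives 2. Statement 2 implies 3 by Markov's inequality.

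Suppose that 1 fails. If $r(F_1)\ge1$, the nominal run has $\|e_k\|\ge\|F_1^k(\mathbf 1)\|\ge1$ on every network. If a trap exists, choose $\lambda\in(1,\lambda_*)$. On a Bernoulli network, $\nu_k/k\to1-(1-\pi)^m\le m\pi$ almost surely. Lemma 4 then yields
$$\liminf_k\|e_k\|^{1/k}\ge\lambda c^{2m\pi}\quad\text{almost surely}. \tag{9}$$
The right side exceeds one for small $\pi$. In both cases, 3 fails.

(b) Under the stated conditions, (6) excludes traps, so $\Lambda(p)<0$. Choose $T$ and $\theta_0\in(0,\theta)$ with $\mathbb Eg_T^{\theta_0}<1$. Submultiplicativity and independence give
$$\mathbb Eg_{lT}^\theta\le\|F_0^{lT}(\mathbf 1)\|^{\theta-\theta_0}\big(\mathbb Eg_T^{\theta_0}\big)^l.$$
The right side tends to zero as $l\to\infty$, because $r(F_0)\le1$. Lemma 3(b) gives $\theta$-ISS.

Conversely, $r(F_1)<1$ is necessary by (a). On a Bernoulli network, all unreliable links fail during the first $k$ steps with probability $(1-\pi)^{mk}$. The nominal run therefore has
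$$\mathbb E\|e_k\|^\theta\ge\big((1-\pi)^m\,r(F_0)^\theta\big)^k.$$
If $r(F_0)>1$, this diverges for small $\pi$.

(c) By Lemma 3(b), it suffices to show that $\lambda=\exp\Lambda(p)$ is at most $\lambda_*$. We may assume $\lambda>0$. Lemma 5, applied to the matrices $M^i/\lambda$, gives $r(F_1)\ge\lambda$ or $\lambda_*>\lambda$. By (6), $\lambda\le\lambda_*$ in both cases. For sharpness, note that (9) holds for every $\lambda\in(0,\lambda_*)$, and let $\pi\downarrow0$. ∎

If $\mathcal G_0=\mathcal G_1$, the three numbers in (6) coincide, and both criteria reduce to that of [1, Theorem 1]. The boundary case $r(F_1)<\lambda_*=1$ is stable, although its decay rate approaches one as the links deteriorate.

The number $\lambda_*$ also governs deterministic outages. Call a graph sequence *$\tau$-regular* if every $\tau$ consecutive steps include $q$ consecutive steps with $\mathcal G(k)=\mathcal G_1$.

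**Theorem 2 (Deterministic Outages).** *If $\lambda_*<\kappa<1$, the DIO is ISS with rate $\kappa$ on every $\tau$-regular sequence, for every $\tau$. If $0<\kappa<\lambda_*$, the nominal run has $\|e_k\|/\kappa^k\to\infty$ on some periodic regular sequence. Hence ISS holds on all regular sequences with a common rate if and only if $\lambda_*<1$.*

*Proof.* Fix $\tau$ and $\lambda\in(\lambda_*,\kappa)$. We claim that $g(\omega)/\lambda^{|\omega|}$ is bounded over the segments $\omega$ of $\tau$-regular sequences. Lemma 3(a) with large $T$ then gives the first assertion.

Rescale the $M^i$ so that $\lambda=1>\lambda_*$, and suppose that the claim fails. Then there are nominal runs whose norms attain a running maximum at arbitrarily late times. Normalize at such a time, shift it to zero, and pass to a diagonal subsequence. We obtain a $\tau$-regular sequence on the negative times, and vectors with
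$$z_{k+1}=F_{\mathcal G(k)}(z_k),\qquad\|z_k\|\le\|z_0\|=1\qquad(k<0).$$
No $z_k$ vanishes, so the set $U$ of coordinates that are positive at infinitely many times is nonempty. Choose $k_0$ with $\operatorname{supp}z_k\subseteq U$ for all $k\le k_0$. The vector $z=\sup_{k\le k_0}z_k$ has support $U$. Since $z_k\le F_0(z_{k-1})\le F_0(z)$ for $k\leq k_0$, we have $z\le F_0(z)$.

By (5), the support lies in $\operatorname{core}U$ after any $q$ consecutive failure-free steps before $k_0$. From then on it stays in $\phi_0^q(\operatorname{core}U)$. Every $k\le k_0$ is preceded by such steps, so $U$ is regenerative. Thus $\lambda_*\ge1$, a contradiction.

For the second assertion, alternate $q$ steps of $\mathcal G_1$ with $t$ steps of $\mathcal G_0$. Apply Lemma 4 with $\lambda\in(\kappa,\lambda_*)$ and $t$ large. ∎

### C. Verifying the Stability Conditions

Each coordinate of $F_a$ is a minimum of at most $N$ linear forms, so a lower bound on $F_a(z)$ is a system of at most $qN$ linear inequalities. In particular, for a set $U$, the following is a linear program (LP):
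$$\max_{z,u}\ \mathbf 1^\top u\quad\text{s.t.}\quad0\le u\le\mathbf 1,\quad u\le z,\quad\operatorname{supp}z\subseteq U,\quad F_0(z)\ge z+u. \tag{10}$$
Algorithm 1 alternates two pruning steps, in the spirit of end-component computations for Markov decision processes [13].

> **Algorithm 1: Trap detection.** Start with $U=\{1,\dots,q\}$.
>
> 1. Set $U\leftarrow U\cap\phi_0^q(\operatorname{core}U)$.
> 2. Solve (10) and set $U\leftarrow\operatorname{supp}u$.
> 3. If either line changed $U$, go to line 1. Otherwise return $U$.

**Theorem 3 (Polynomial-Time Verification).** *Algorithm 1 solves at most $q+1$ LPs, and returns a nonempty set if and only if a trap exists. For rational data, the conditions in Theorem 1(a) and 1(b) are decidable in polynomial time.*

*Proof.* Each pass except the last shrinks $U$. Without the bound $u\le\mathbf 1$, the feasible set of (10) is a convex cone. Decreasing entries of $u$ towards zero also preserves feasibility. Hence the optimal $u$ is the indicator of the union of the supports of all feasible $u$.

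Let $z$ be a trap with support $W\subseteq U$. Line 1 retains $W$, because $\operatorname{core}W\subseteq\operatorname{core}U$. Line 2 retains $W$, because $(cz,\mathbf 1_W)$ is feasible for large $c$. Conversely, a nonempty output $U$ is regenerative, and the last LP gives $z$ with support $U$ and $F_0(z)\ge z+\mathbf 1_U$. This vector is a trap.

By Lemma 2, $r(F_1)<1$ holds exactly when the system $z\ge0$, $\mathbf 1^\top z=1$, $F_1(z)\ge z$ is infeasible. Likewise, $r(F_0)>1$ holds exactly when some nonzero $z\geq0$ has $F_0(z)>z$ on its support. By the argument above, Algorithm 1 without line 1 decides this. All the LPs have polynomial size, and the set operations take polynomial time. ∎

It is essential here that all failure probabilities are considered together. To show this, we reduce from probabilistic automata, following the approach of Blondel and Tsitsiklis [14] to matrix products.

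**Proposition 2** [15, Theorem 1]. *Given rational square matrices $Q_1,Q_2$ and rational vectors $\alpha,\beta$, it is undecidable whether $\beta^\top Q\alpha<0$ for some finite, possibly empty, product $Q$ of $Q_1$ and $Q_2$.*

This is the emptiness problem with cutpoint $1/2$: the $Q_i$ are stochastic, $\beta$ indicates the initial state, and $\frac12\mathbf 1-\alpha$ indicates a different, accepting state. The binary coding and the passage to positive matrices below adapt standard devices from that literature [15].

**Theorem 4 (One Given Failure Law).** *Let $N=2$, $d=1$, $m=1$ and $\pi=1/2$. Given a rational plant and rational gains, it is undecidable whether the DIO is $\theta$-ISS for some $\theta>0$ on the Bernoulli network. Almost sure convergence of the nominal error to zero is also undecidable.*

*Proof.* Take an instance of Proposition 2. For $\zeta=(\xi,\xi',t,t')$ with scalars $t,t'$, and for $\epsilon>0$, define
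$$R_0(\zeta)=\epsilon(0,\xi,1,t),\qquad R_1(\zeta)=\epsilon(Q_1\xi+Q_2\xi'+t'\alpha,0,0,0),\qquad\chi(\zeta)=\beta^\top\xi.$$
On the orbit of $0$, we have $t,t'\ge0$, and $\xi,\xi'$ are nonnegative combinations of vectors $Q\alpha$. In a no-instance, therefore, $\chi\ge0$ on this orbit.

The map $R_0R_0$ is constant, and $R_1R_0R_0\equiv(\epsilon^3\alpha,0,0,0)$. On vectors $(\xi,0,0,0)$, the maps $R_1$ and $R_1R_0$ act as $\epsilon Q_1$ and $\epsilon^2Q_2$. In a yes-instance, therefore, some binary word sends every $\zeta$ to one point $\zeta_*$ with $\chi(R_1\zeta_*)<0$.

Let $J(\zeta)=(1,\mathbf 1+\zeta,\mathbf 1-\zeta)$. A rational affine function $c+\gamma^\top\zeta$ with $\|\gamma\|_1<c$ is a combination of the entries of $J(\zeta)$ with positive rational weights. Indeed, put weights $\gamma^\pm+\eta\mathbf 1$ on the last two blocks, with $\eta>0$ small, and the remainder on the first entry. We can thus compute a small rational $\epsilon$ such that $R_0,R_1$ preserve the cube $\|\zeta\|\le\frac12$, together with positive matrices $P_0,P_1$ and a nonnegative matrix $W$ satisfying
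$$P_aJ(\zeta)=J(R_a\zeta),\qquad WJ(\zeta)=(1+\epsilon\chi(\zeta),2,\dots,2).$$
Take $A=0$, $C^i=I$, $\Gamma^i=0$ and $L^i=-M^i$, where
$$M^1=\begin{bmatrix}0&2P_0\\I&0\end{bmatrix},\qquad M^2=\begin{bmatrix}0&\frac12P_1\\4W&0\end{bmatrix}.$$
Agent 2 always hears agent 1, and agent 1 hears agent 2 when $b_k=1$. Write $e^i_k=(u^i_k,z^i_k)$ in the nominal run. Since $e_k^2\le e_k^1$,
$$z^1_{k+2}\le u^1_{k+1}\le2^{1-2b_k}P_{b_k}z^1_k. \tag{11}$$
Along even times, define $\zeta_{k+2}=R_{b_k}\zeta_k$ and $s_{k+2}=2^{1-2b_k}s_k$, with $\zeta_0=0$ and $s_0=1$. Then $\log_2s_k$ is a symmetric random walk.

*No-instances.* We show by induction that $z^1_k=z^2_k=s_kJ(\zeta_k)$ for even $k$. On the cube, the entries of $J$ lie in $[\frac12,\frac32]$, so $\frac12J(R_1\zeta_k)\le2J(R_0\zeta_k)$. Hence $u^1_{k+1}=s_{k+2}J(\zeta_{k+2})$ and $u^2_{k+1}=\frac12s_kJ(R_1\zeta_k)$. Moreover,
$$4Wu^2_{k+1}=2s_k\big(1+\epsilon\chi(R_1\zeta_k),2,\dots,2\big)\ge u^1_{k+1}.$$
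Thus $z^1_{k+2}=z^2_{k+2}=u^1_{k+1}$, which completes the induction. It follows that $\mathbb P(\|e_k\|\ge1)\ge\frac12$ for all even $k$, so both stability properties fail.

*Yes-instances.* By (11), a bound $z^1_k\le c\,s_kJ(\zeta_k)$ persists along even times. It holds initially with $c=1$. Suppose that it holds at time $k$, that $\zeta_k=\zeta_*$, and that $(b_k,b_{k+1},b_{k+2})=(0,1,0)$. Then we also have $z^1_{k+2}\le2WP_1z^1_k$. This improves the first entry of the bound at time $k+2$ by the factor $1+\epsilon\chi(R_1\zeta_*)<1$. Since $P_0$ is positive, the bound holds at time $k+4$ with $c$ multiplied by a fixed factor below one.

A fixed finite pattern of bits forces this event. Almost surely, the pattern occurs in a positive fraction of disjoint blocks, and $\log s_k=o(k)$. Hence $z^1_k$ decays exponentially along even times. Since $z^1_1\le J(0)$, the same argument applies to odd times, and (11) then controls all of $e_k$.

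Here $\|e_k\|=g_k$, so $\limsup\frac1k\log g_k<0$ almost surely. Since $g_k\le K^k$, the reverse Fatou lemma gives $\Lambda(\frac12)<0$. By Lemma 3, both stability properties hold. ∎

### D. Stabilizing the Error Dynamics

Traps can be removed by a choice of coordinates. The design also covers networks whose links never work simultaneously. Following [8], call a network *uniformly stochastically strongly connected* (USSC) if there are $\tau$ and $p>0$ with the following property. Given the past, the union of the graphs in each window $[l\tau,(l+1)\tau)$ is strongly connected with probability at least $p$.

This class contains all admissible networks with $\mathcal G_1$ strongly connected. It also contains all deterministic uniformly jointly strongly connected sequences. Let $C$ stack the matrices $C^i$.

**Proposition 3** ([16]; [7, Lemma 1]). *If $(A,C)$ is observable, then in a suitable basis $A$ is block lower triangular with diagonal blocks $A_1,\dots,A_N$, some possibly empty. Each $C^j$ vanishes on the blocks after the $j$-th, and its $j$-th block $C_{jj}$ makes $(A_j,C_{jj})$ observable.*

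The block-by-block argument below follows [7], with intersections taking the place of the counters used there.

**Theorem 5 (Design under Collective Detectability).** *Suppose that $(A,C)$ is detectable. There is a left-invertible matrix $\Psi$, square if $(A,C)$ is observable, such that $\Psi x_k$ obeys a model of the form (1). There are gains for this model such that, on every USSC network, the DIO with $d=1$ is $\theta$-ISS for some $\theta>0$. Neither $\Psi$ nor the gains depend on the network. If $(A,C)$ is not detectable, no correct interval estimator is $\theta$-ISS.*

The observer starts from $\Psi\mathcal I_x$. Applying a left inverse of $\Psi$ gives intervals for $x_k$, with the same error bound up to a constant.

*Proof.* Apply Proposition 3 to the observable part of the plant, and place the unobservable state $x^u$ last. Its diagonal block $A_u$ is Schur. Choose $t$ with $\|A_u^t\|<1$, and replace $x^u$ by $(x^u,A_ux^u,\dots,A_u^{t-1}x^u)$. The model remains block lower triangular. Its last diagonal block $\bar A_u$ can be taken to be a block cyclic shift with corner $A_u^t$. Then $|\bar A_u|^t=I\otimes|A_u^t|$, so $\rho(|\bar A_u|)<1$.

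For $j\le N$, choose $L_j$ so that $A_j-L_jC_{jj}$ is nilpotent, and choose the basis of block $j$ to make it strictly triangular. Let $\Gamma^j=0$, and let $L^j$ equal $L_j$ in block row $j$ and zero elsewhere. All $M^i$ are then block lower triangular with last diagonal block $|\bar A_u|$, and the $j$-th diagonal block of $M^j$ is nilpotent.

Follow the orbit of $\mathbf 1$ from the start of a window. Suppose that blocks $1,\dots,j-1$ vanish at all agents. They stay zero, and block $j$ vanishes at agent $j$ within $n$ steps. An agent whose block $j$ is zero keeps it zero and passes this property to every agent that hears it. Each strongly connected window therefore adds an agent, until all are included.

Let $\sigma$ be the number of steps needed to complete $N(n+N)$ strongly connected windows. After $\sigma$ steps only the last block remains, and its evolution at each agent is dominated by $|\bar A_u|$. Fix $\bar\rho\in(\rho(|\bar A_u|),1)$, or any $\bar\rho\in(0,1)$ if this block is empty. For some constant $c\geq1$, the word $\omega$ of the next $T$ graphs satisfies
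$$g(\omega)\le c\,(K/\bar\rho)^\sigma\bar\rho^{\,T}.$$
Given the past, $\sigma/\tau$ is stochastically dominated by a sum of $N(n+N)$ independent geometric variables with parameter $p$. Hence $\mathbb E[(K/\bar\rho)^{\theta\sigma}\mid\text{past}]$ is uniformly bounded for small $\theta>0$. For a large multiple $T$ of $\tau$, we get $\mathbb E[g(\omega)^\theta\mid\text{past}]\le\frac12$, and Lemma 3(a) applies.

If $(A,C)$ is not detectable, there is an unobservable $x$ with $\|x\|=1$ and $A^kx\not\to0$. In the nominal run, the initial states $x_0$ and $x_0+x$ give the same outputs. Correct intervals must contain both trajectories, so $\|e_k\|\ge\|A^kx\|$. ∎

## V. Examples

*Example 1.* Let $A=aI_2$, $C^1=[1\ \ c]$ and $C^2=[c\ \ 1]$, where $a>0$, $0<c<1$ and $ac<1$. Both links between the two agents are unreliable. The design of [1] minimizes the 1-norm of each row of $\tilde A^i$, and gives
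$$M^1=\begin{bmatrix}0&ac\\0&a\end{bmatrix},\qquad M^2=\begin{bmatrix}a&0\\ac&0\end{bmatrix}.$$
CPDN holds, and $F_1(\mathbf 1)=ac\mathbf 1$. The vector $z=(c,1,1,c)$ has regenerative support and satisfies $F_0(z)=az$. Thus $r(F_1)=ac$ and $\lambda_*=r(F_0)=a$.

For $a=1$, neither agent can estimate the state alone, but Theorem 1(b) gives mean-square ISS on every admissible network.

For $a>1$, the vector $z$ is a trap. Suppose that the two links work together with probability $p$ and otherwise both fail, independently over time. The common value $(e^1_k)_2=(e^2_k)_1$ in the nominal run is then multiplied by $ac$ or by $a$ at each step, so its growth rate is $ac^p$. For $a=2$ and $c=1/4$, the observer diverges almost surely whenever $p<1/2$.

In the coordinates $(C^1x,C^2x)$, Theorem 5 gives $M^1=\operatorname{diag}(0,a)$ and $M^2=\operatorname{diag}(a,0)$. Now $F_1=0$ and $\lambda_*=0$, while $r(F_0)=a$. For $a>1$, this separates conditions (a) and (b) of Theorem 1.

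*Example 2.* Take the three-agent plant and the gains of [1, Example 1], and let every link of the complete graph be unreliable. Rows 1 and 3 of $M^1$ vanish, as do rows 2 and 4 of $M^2$, so $F_1=0$. Each $M^i$ has spectral radius one, so $r(F_0)=1$. By Theorem 1(b), that observer is ISS in every moment on every admissible network.

## VI. Conclusion and Future Work

The fixed-graph stability criterion of [1] extends to admissible link failures through one further condition, the absence of a trap. This condition is exact and can be checked in polynomial time for rational data. On USSC networks, collective detectability suffices for a stable design.

The test and the design are both centralized, and distributed versions remain to be found. An exact criterion for given gains is also open for protocols, such as gossip, in which the links never all work at once.

## References

[1] M. Khajenejad, S. Brown and S. Martínez, "Distributed interval observers for bounded-error LTI systems," arXiv:2209.01279, 2022.

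[2] V. D. Blondel and Y. Nesterov, "Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2009.

[3] M. Khajenejad, S. Brown and S. Martínez, "Distributed resilient interval observers for bounded-error LTI systems subject to false data injection attacks," arXiv:2303.11407, 2023.

[4] M. Khajenejad, S. Brown and S. Martínez, "Distributed resilient interval observer synthesis for nonlinear discrete-time systems," arXiv:2401.15511, 2024.

[5] C. Ierardi, L. Orihuela and I. Jurado, "A distributed set-membership estimator for linear systems with reduced computational requirements," *Automatica*, vol. 132, 2021.

[6] Y. Li, Y. Cong, S. Wang, M. Guay and J. Dong, "Asymptotic boundedness of distributed set-membership filtering."

[7] A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

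[8] Y. J. Do and J. G. Lee, "A distributed observer with random agent activations over random communication networks," arXiv:2611.11392, 2026.

[9] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, 1983.

[10] Y. Fang, K. A. Loparo and X. Feng, "Almost sure and δ-moment stability of jump linear systems," *Int. J. Control*, vol. 59, 1994.

[11] K. Fan, I. Glicksberg and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.*, vol. 8, 1957.

[12] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, 2012.

[13] L. de Alfaro, *Formal Verification of Probabilistic Systems*, Ph.D. thesis, Stanford University, 1997.

[14] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems & Control Letters*, vol. 41, 2000.

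[15] G. Rote, "Probabilistic finite automaton emptiness is undecidable," arXiv:2405.03035, 2024. The result originates with Nasu and Honda; Theorem 1 there is essentially due to Condon and Lipton.

[16] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Automat. Control*, vol. 63, 2018.
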